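\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{algo}{Algorithm}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{An Exact Duality for the Bayesian Bootstrap\\ and Its Average Undercoverage for Symmetric Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Bayesian bootstrap posterior for a scalar parameter defined by a monotone linear estimating function, and ask how far its asymptotic frequentist validity can be sharpened. For independent mean-zero scores we prove an identity that holds at every sample size $n$: the posterior probability of exceeding the true value is a uniform variable rounded to an independent random grid, each step of which changes one observation. For symmetric scores it follows that equal-tailed credible intervals undercover on average over the nominal error rates in every range $(0,a)$. For a natural average over all levels, we find the least possible undercoverage under symmetry for each $n$, and show that the actual amount is comparable to the expected sample kurtosis divided by $n$. For i.i.d.\ scores with four moments, the lower bound holds asymptotically without symmetry. The results apply when the nuisance parameter is known and, in a balanced randomized trial, to the posterior from one sample split with any learner. In such a trial they cover the cross-fitted average only with shared weights and no treatment effect.
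\end{abstract}

\section{Introduction}

Let a scalar parameter $\theta_0$ be identified by $\E m(O;\theta_0,h_0)=0$, where $h_0$ is a nuisance parameter and $m(O;\theta,h)=A(O;h)\theta+B(O;h)$. Given observations $O_1,\ldots,O_n$ and a true or fitted value $h$, the Bayesian bootstrap of \citet{Rubin} produces a posterior draw as the root of
\begin{equation}\label{eq:BB}
\sum_{i=1}^n w_{in}\,m(O_i;\theta,h)=0,\qquad (w_{1n},\ldots,w_{nn})\sim\mathrm{Dir}(1,\ldots,1).
\end{equation}
Throughout, the slopes $A(O_i;h)$ are non-positive and not all zero, as they are for a mean, for the doubly robust score of the average treatment effect, and for the partialling-out score. Write $\xi_i=m(O_i;\theta_0,h)$. The root exceeds $\theta_0$ exactly when $\sum_iw_{in}\xi_i>0$. The posterior probability of $\{\theta>\theta_0\}$ is therefore $\Pi=\Pi(\xi)$, where, for a vector $x$ of any length,
\[
\Pi(x)=\Prob\Big(\sum_i x_iW_i>0\Big),\qquad W_1,W_2,\ldots\ \text{i.i.d.\ standard exponential}.
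\]

Provided that the scores are not all zero, the equal-tailed credible interval of level $1-a$ misses $\theta_0$ with probability
\[
R(a)=\Prob(\Pi<a/2)+\Prob(\Pi>1-a/2).
\]
If $\Pi$ were uniform we would have $R(a)=a$, and $\theta_0$ would fall between two independent posterior draws with probability $1/3$. We measure overconfidence by the shortfall in this probability,
\begin{equation}\label{eq:D}
D=\frac13-2\,\E\{\Pi(1-\Pi)\}=\int_0^1(1-a)\{R(a)-a\}\,da .
\end{equation}
The second form follows from $2\Pi(1-\Pi)=\int_0^{2\min(\Pi,1-\Pi)}(1-a)\,da$. It shows that $2D$ is a weighted average of the undercoverage across levels.

\citet{SS} prove that the posterior and the sampling distribution have the same Normal limit when $h_0$ is estimated by cross-fitting, a property they call Bayesian/frequentist duality. In their simulation, however, the 95\% credible intervals have coverage $0.889$, $0.918$, $0.940$ and $0.945$ as the sample size grows from $50$ to $1000$. One might hope that an accurate enough nuisance estimator, or a favourable enough error distribution, would turn the duality into a finite-sample guarantee.

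We show that it cannot be strengthened in this way, even when $h_0$ is known. For every $n$ and all independent symmetric scores that are not all zero,
\begin{equation}\label{eq:dn}
D\ \ge\ d_n:=\frac{1}{3\cdot 8^{\,n-1}}\sum_{j=0}^{n-1}\binom{n-1}{j}^3\ \sim\ \frac{2}{3\sqrt3\,\pi n},
\end{equation}
and the bound is attained. It comes from an exact form of the duality, which describes the whole law of $\Pi$ and does not need symmetry.

Section~\ref{sec:known} reviews earlier work. Section~\ref{sec:results} gives the exact duality and the lower bounds, and shows that Efron's bootstrap has no such duality. Section~\ref{sec:plm} applies the results to the partially linear model with an estimated nuisance parameter. Proofs are in Appendix~\ref{sec:app}.

\section{Existing results on bootstrap calibration}\label{sec:known}

The first-order theory of the Bayesian bootstrap is due to \citet{Lo} and, for general exchangeable weights, to \citet{PW}. \citet{LinHan} and \citet{SS} treat cross-fitted scores. These results give $R(a)\to a$, but not the sign of the error. Expansions for a mean appear in \citet{Weng} for the Bayesian bootstrap and in \citet{Hall} for Efron's bootstrap.

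The closest finite-sample result is the following, conjectured by \citet{Gaffke} and proved by \citet{VT}. We state it in our notation.

\begin{theorem}[Vlassis and Thomas]\label{thm:VT}
Let $\xi_1,\ldots,\xi_n$ be independent with $\E\xi_i\ge0$ and $\xi_i\le b$, where $b>0$. Then $\Prob\{\Pi(\xi_1,\ldots,\xi_n,b)\le u\}\le u$ for all $u\in[0,1]$.
\end{theorem}

Thus an artificial observation at the boundary makes a credible limit conservative. \citet{Ming} show that the resulting procedure is asymptotically efficient, although inadmissible. These are upper bounds on the error rate of a modified posterior, and they do not say whether \eqref{eq:BB} itself covers too often or too seldom. The only general finite-sample lower bound that we know of comes from the event that all scores have the same sign, which \citet{Tsao} used for empirical likelihood. For continuous symmetric scores that event has probability $2^{1-n}$, whereas \eqref{eq:dn} is of order $1/n$.

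We borrow the plan of our main proof from \citet{VT}: reduce to two-point laws, work with measures on chains in the discrete cube, insert one variable at a time, and use log-concavity. Their argument gives an inequality. The new point is that, without the boundary observation and with a different measure on each chain, insertion preserves the product law exactly. Theorem~\ref{thm:VT} is a consequence of this identity, and so are bounds in the opposite direction.

\section{Bootstrap calibration at a fixed sample size}\label{sec:results}

\subsection{Centred scores and two-point laws}\label{sec:two}

In the following assumptions, $\mathcal F$ is a $\sigma$-field that may contain a training sample or the covariates. The scores need not be identically distributed.

\begin{assumption}\label{A1}
Given $\mathcal F$, the scores $\xi_1,\ldots,\xi_n$ are independent, and each has mean zero or is symmetric about zero. With probability one they are not all zero.
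\end{assumption}

\begin{assumption}\label{A2}
Assumption~\ref{A1} holds, and every score is symmetric about zero given $\mathcal F$.
\end{assumption}

For $\alpha,\beta>0$, the mean-zero law on $\{-\alpha,\beta\}$ gives mass $p=\alpha/(\alpha+\beta)$ to $\beta$ and mass $q=1-p$ to $-\alpha$. It is classical that the laws in Assumption~\ref{A1} are mixtures of such laws and the point mass at zero. For a symmetric law, condition on the absolute value. For a non-degenerate mean-zero law $P$, let $M=\int x_+\,P(dx)$, and let $\Lambda$ be any joint law under which $-\alpha$ has law $x_-P(dx)/M$ and $\beta$ has law $x_+P(dx)/M$. Away from zero,
\begin{equation}\label{eq:mix}
P=M\int\big(\alpha^{-1}\delta_{-\alpha}+\beta^{-1}\delta_\beta\big)\,\Lambda(d\alpha,d\beta).
\end{equation}
We may therefore condition on $\mathcal F$ and on the mixing variables. After deleting the zero scores, which do not affect $\Pi$, we are left with between $1$ and $n$ independent mean-zero two-point scores.

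\subsection{An exact duality}

Let $\xi_1,\ldots,\xi_n$ be independent, where $\xi_i$ has the mean-zero law on $\{-\alpha_i,\beta_i\}$, with masses $q_i$ and $p_i$. The following algorithm draws a uniform variable first and then selects a data set whose posterior probability is next to it.

\begin{algo}\label{alg}
Generating the scores from a uniform variable:
\begin{enumerate}
\item Draw a permutation $\sigma$ of $\{1,\ldots,n\}$. Put $x^0=(-\alpha_1,\ldots,-\alpha_n)$, and obtain $x^j$ from $x^{j-1}$ by raising coordinate $\sigma(j)$ to $\beta_{\sigma(j)}$.
\item Form the grid $u_j=\Pi(x^j)$, so that $0=u_0\le\cdots\le u_n=1$. Put $\Delta_j=u_j-u_{j-1}$.
\item Draw $U$ uniformly on $(0,1)$, independently of $\sigma$, and find $j$ with $u_{j-1}<U\le u_j$.
\item Output $x^{j-1}$ if $U\le u_{j-1}+q_{\sigma(j)}\Delta_j$, and $x^j$ otherwise.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:exact}
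For every $n$ and all positive $\alpha_i,\beta_i$, there is a law for $\sigma$ under which the output of Algorithm~\ref{alg} has exactly the law of $(\xi_1,\ldots,\xi_n)$. Denoting the output by $\xi$, the variable $U$ lies between $\Pi(\xi)$ and $\Pi(\xi,\xi^*)$, where $\xi^*$ is the support point that coordinate $\sigma(j)$ did not take.
\end{theorem}

\noindent\textbf{Notes:}
\begin{enumerate}
\item By Section~\ref{sec:two}, the theorem applies conditionally under Assumption~\ref{A1}. Under Assumption~\ref{A2} every $q_i$ equals $1/2$, so $\Pi$ is distributed as a uniform variable rounded to the \emph{nearest} point of an independent grid that contains $0$ and $1$.
\item For example, take $\xi_1\in\{-1,2\}$ and $\xi_2\in\{-1,1\}$. The order $(1,2)$ gives masses $4/9$, $7/18$, $1/6$ to $(-1,-1)$, $(2,-1)$, $(2,1)$. The order $(2,1)$ gives masses $1/4$, $7/12$, $1/6$ to $(-1,-1)$, $(-1,1)$, $(2,1)$. Mixing them with probabilities $3/7$ and $4/7$ gives the product law.
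\item If the scores are bounded above by $b$, then $U\le\Pi(\xi,b)$. This recovers Theorem~\ref{thm:VT} for mean-zero scores; positive means follow by centring and monotonicity.
\end{enumerate}

\subsection{Lower bounds for symmetric scores}

Rounding to the nearest grid point replaces an integral by its trapezoidal approximation, which is too large for a convex integrand. This fixes the direction of the calibration error.

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{A2}, the following hold for every $n$.
\begin{enumerate}
\item $\E\varphi(\Pi)\ge\int_0^1\varphi(u)\,du$ for every continuous convex $\varphi$. In particular,
\[
\int_0^a\{R(s)-s\}\,ds\ge0\qquad(0<a\le1).
\]
\item $D\ge d_n$, with equality when $|\xi_1|=\cdots=|\xi_n|$ almost surely.
\item For $0<a\le1$,
\[
\frac{2}{a^2}\int_0^a(a-s)\{R(s)-s\}\,ds\ \ge\ \frac{a}{48\,n\,\{1+2\log(8/a)\}}.
\]
\end{enumerate}
\end{theorem}

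Part 3 shows that undercoverage of order at least $1/n$ occurs at levels used in practice, for instance above 95\%. Averaging over levels cannot be avoided. When the $|\xi_i|$ are equal, the grid is fixed and the integral in part 1 vanishes at each $a=2u_j\le1$, so the intervals overcover at some levels.

The next theorem determines $D$ up to absolute constants, without any moment condition. Let
\[
L=\sum_{i=1}^n\xi_i^4\Big/\Big(\sum_{i=1}^n\xi_i^2\Big)^2,
\]
so that $nL$ is the sample kurtosis about zero.

\begin{theorem}\label{thm:order}
There are absolute constants $0<C_1<C_2$ such that, under Assumption~\ref{A2},
\[
C_1\,\E L\le D\le C_2\,\E L .
\]
Consequently, along any sequence of problems satisfying Assumption~\ref{A2}, $R(a)\to a$ for all $a\in(0,1)$ if and only if $\max_i\xi_i^2/\sum_i\xi_i^2\to0$ in probability.
\end{theorem}

The last condition is familiar from the theory of self-normalized sums \citep{GM}.

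\subsection{Relaxation of symmetry}

\begin{theorem}\label{thm:skew}
\leavevmode
\begin{enumerate}
\item Suppose that Assumption~\ref{A1} holds with mean-zero scores that are skewed to the right, in the sense that $\E(\xi_i1\{|\xi_i|>t\}\mid\mathcal F)\ge0$ for all $i$ and $t>0$. Then upper credible limits undercover on average at every $n$:
\[
\int_0^u\{\Prob(\Pi<v)-v\}\,dv\ge0\qquad(0<u\le1).
\]
\item Suppose that the scores are i.i.d.\ from a fixed law with mean zero, positive variance, skewness $\gamma$ and finite kurtosis $\kappa=\E\xi_1^4/(\E\xi_1^2)^2$. Then
\[
\lim_{n\to\infty}nD=\frac{2\kappa-\gamma^2}{3\sqrt3\,\pi}\ \ge\ \frac{2+\gamma^2}{3\sqrt3\,\pi}.
\]
\end{enumerate}
\end{theorem}

Part 2 includes lattice laws. It shows that no fixed law with four moments improves on \eqref{eq:dn} asymptotically.

\subsection{Other bootstrap weights}

\citet{SS} point out that their asymptotic argument covers other weights, including Efron's. Theorem~\ref{thm:exact} does not extend in this way, even if one added observation is replaced by $o(n)$ of them. For an array of weights and $x\in\mathbb R^r$, write $\Pi^w(x)=\Prob(\sum_iw_{ir}x_i>0)$.

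\begin{proposition}\label{prop:weights}
Let the weights be exchangeable and non-negative with sum one, and let $nw_{1n}$ converge in distribution to $\zeta$, with $\E\zeta=1$. Let $r_n=o(n)$. Suppose that, with $r_n$ copies of $b$ added,
\[
\Prob\{\Pi^w(\xi_1,\ldots,\xi_n,b,\ldots,b)\le u\}\le u
\]
for all $n$, all $u\in[0,1]$ and all i.i.d.\ mean-zero two-point scores with larger value $b$. Then $\zeta$ is standard exponential.
\end{proposition}

For Efron's bootstrap $\zeta$ is Poisson, so the property fails. The lower bounds also depend on the weights: for continuous symmetric data, the subsample intervals of \citet{Hartigan} have exact coverage.

\section{The partially linear model}\label{sec:plm}

We now take the model used in the simulation of \citet{SS},
\[
Y=\theta_0Z+g_0(X)+\eta,\qquad Z\mid X\sim\mathrm{Bern}\{e_0(X)\},
\]
with $\eta$ standard Normal and independent of $(X,Z)$. Put $k_0=\theta_0e_0+g_0$. We treat $e_0$ as known. With a fitted regression $\hat k$, the score of \citet{Robinson} has slope $-\{Z-e_0(X)\}^2$, and its value at $\theta_0$ is
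\[
m_i=\{Z_i-e_0(X_i)\}\{\eta_i+k_0(X_i)-\hat k(X_i)\}.
\]
Assumption~\ref{A2}, and hence Theorems~\ref{thm:exact}--\ref{thm:order}, hold in each of the following cases.

\begin{enumerate}
\item \emph{Known nuisance parameter.} Take $\hat k=k_0$, any $e_0$ with values in $(0,1)$, and $\xi_i=m_i$.
\item \emph{One split in a balanced trial.} Take $e_0\equiv1/2$ and $\xi_i=m_i$, and fit $\hat k$ by any method on a separate sample. Let $\mathcal F$ be generated by that sample and the fit. Symmetry comes from the factor $Z_i-1/2$, so $\hat k$ need not be consistent.
\item \emph{Cross-fitting in a balanced trial with no effect.} Take $e_0\equiv1/2$, $\theta_0=0$ and two fixed folds of size $n$, and fit each regression from the pairs $(X,Y)$ in the other fold. Use Algorithm 1 of \citet{SS} with the same weights in both folds. A posterior draw is then $\theta_0+2\sum_iw_{in}\xi_i$, where $\xi_i=m_i+m_{n+i}$. Given all the pairs $(X,Y)$ and the fits, these sums are independent and symmetric. We assume that they are almost surely not all zero.
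\end{enumerate}

The restriction $\theta_0=0$ in case 3 cannot simply be dropped. The argument there works for any law of $\eta$, so take $\eta\equiv0$, $g_0\equiv-1$ and now $\theta_0=2$. Let the fit from the first fold be its mean $\bar Y_1$, and the fit from the second fold be $-\bar Y_2$. Then $\xi_i=(Y_i\bar Y_2-Y_{n+i}\bar Y_1)/2$ and $\sum_i\xi_i=0$. Either the posterior is the point mass at $\theta_0$, or $\sum_i\xi_iW_i$ has a log-concave density with mean zero, in which case $1/e\le\Pi\le1-1/e$ \citep[Lemma 5.4]{LV}. The 95\% interval therefore always covers.

In case 2 we can determine the worst effect of nuisance estimation.

\begin{proposition}\label{prop:plm}
In case 2, let $X$ have an atomless law and let $0\le\delta\le1$. The supremum of $D$ over learners satisfying $\int(\hat k-k_0)^2\,dP_X\le\delta^2$ almost surely lies between two absolute positive multiples of $n^{-1}+\delta^2$.
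\end{proposition}

Here the slope is constant and the score has no bias, so Assumptions 1--4 of \citet{SS} hold with their $\delta_N=\delta/2$ whenever $\delta\to0$. Under those assumptions alone, the posterior from one split can therefore undercover by a multiple of $n^{-1}+\delta_N^2$ at some level, however slowly $\delta_N$ tends to zero.

\section{Conclusion}

For independent centred scores, the Bayesian bootstrap is exactly calibrated up to one observation. Under symmetry, the remaining error makes the posterior overconfident on average at every sample size. Its least value is $d_n$, and its order is that of the expected sample kurtosis divided by $n$. Better estimation of the nuisance parameter cannot remove this error, because it is present when $h_0$ is known.

We have not treated vector parameters, proper Dirichlet process priors, or cross-fitted averages with independent weights. In particular, we do not claim to account numerically for the simulation of \citet{SS}, which also estimates the propensity score. Theorem~\ref{thm:skew} suggests that $D\ge d_n$ may hold for all i.i.d.\ mean-zero scores at every $n$. We have proved this only under symmetry.

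\appendix
\section{Technical Details}\label{sec:app}

\subsection{Proof of Theorem~\ref{thm:exact}}

For a vector $x$ with $r\ge1$ non-zero entries, let $F_x(t)=\Prob(\sum_ix_iW_i+t>0)$. This is the distribution function of $-\sum_ix_iW_i$, and $\Pi(x)=F_x(0)$. Its density is a convolution of log-concave densities, and so is log-concave. The characteristic function is $O(|t|^{-r})$, so $F_x\in C^{r-1}$. For $r\ge2$ we have $F_x'(0)>0$ if $x$ has entries of both signs, and $F_x'(0)=0$ otherwise. Integration by parts in $F_{(x,c)}(t)=\int_0^\infty F_x(t+cs)e^{-s}ds$ gives
\begin{equation}\label{eq:delete}
F_x=F_{(x,c)}-cF_{(x,c)}' .
\end{equation}

Consider step $j$ of Algorithm~\ref{alg}, write $i=\sigma(j)$, and let $G=F_{(x^{j-1},\beta_i)}=F_{(x^j,-\alpha_i)}$. By \eqref{eq:delete},
\begin{equation}\label{eq:cell}
u_{j-1}=G(0)-\beta_iG'(0),\qquad u_j=G(0)+\alpha_iG'(0).
\end{equation}
The threshold $u_{j-1}+q_i\Delta_j$ in Step 4 is thus $G(0)$, which equals $\Pi(\xi,\xi^*)$ for either output. This proves the second assertion of the theorem.

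For a fixed permutation, the output has law
\[
\nu_\sigma=\sum_{j=1}^n\Delta_j\big(q_{\sigma(j)}\delta_{x^{j-1}}+p_{\sigma(j)}\delta_{x^j}\big).
\]
When $n=1$ this is the law of $\xi_1$. The first assertion follows by induction on $n$, on applying the next proposition to each permutation in the mixture.

\begin{proposition}\label{prop:insert}
Fix a permutation $\sigma$ of $n\ge1$ coordinates, and take a new coordinate with the mean-zero law $q\delta_{-\alpha}+p\delta_\beta$. For $0\le j\le n$, let $\sigma[j]$ be obtained by inserting the new coordinate after the first $j$ entries of $\sigma$. There is a random $J\in\{0,\ldots,n\}$ such that
\[
\E\,\nu_{\sigma[J]}=\nu_\sigma\otimes(q\delta_{-\alpha}+p\delta_\beta).
\]
\end{proposition}

\begin{proof}
Relabel so that $\sigma$ is the identity. For $0\le j\le n$ let $G_j=F_{(x^j,-\alpha,\beta)}$, which is $C^2$. By \eqref{eq:delete},
\begin{equation}\label{eq:three}
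F_{(x^j,-\alpha)}=G_j-\beta G_j',\quad F_{(x^j,\beta)}=G_j+\alpha G_j',\quad F_{x^j}=G_j+(\alpha-\beta)G_j'-\alpha\beta G_j''.
\end{equation}
For $1\le j\le n$ let $H_j=F_{(x^{j-1},\beta_j,-\alpha,\beta)}=F_{(x^j,-\alpha_j,-\alpha,\beta)}$, which is $C^3$. Put $y_j=H_j'$ and $\ell_j=\alpha_j+\beta_j$. Again by \eqref{eq:delete},
\begin{equation}\label{eq:H}
G_{j-1}=H_j-\beta_jy_j,\qquad G_j=H_j+\alpha_jy_j,\qquad G_j-G_{j-1}=\ell_jy_j .
\end{equation}
From now on, functions and their derivatives are evaluated at zero. In particular $y_j>0$ and $G_j'>0$.

\emph{The law of $J$.} Define
\[
\rho_j=y_j'/y_j,\qquad z_j=\rho_jy_j'-y_j''\qquad(1\le j\le n).
\]
Log-concavity gives $z_j\ge0$. Differentiating \eqref{eq:H} gives
\begin{equation}\label{eq:curv}
G_j''-\rho_jG_j'=-\alpha_jz_j,\qquad G_{j-1}''-\rho_jG_{j-1}'=\beta_jz_j .
\end{equation}
Set $\rho_0=1/\beta$ and $\rho_{n+1}=-1/\alpha$, and read $\alpha_0z_0$ and $\beta_{n+1}z_{n+1}$ as zero. The first identity in \eqref{eq:curv} then also holds for $j=0$, because $G_0'-\beta G_0''=F'_{(x^0,-\alpha)}=0$. The second also holds for $j=n+1$, because $G_n'+\alpha G_n''=F'_{(x^n,\beta)}=0$. Subtracting the two expressions involving $G_j''$, we obtain
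\begin{equation}\label{eq:rho}
(\rho_j-\rho_{j+1})G_j'=\alpha_jz_j+\beta_{j+1}z_{j+1}\ge0\qquad(0\le j\le n).
\end{equation}
Hence $t_j=q(1+\alpha\rho_j)$ is non-increasing, with $t_0=1$ and $t_{n+1}=0$. Choose $J$ with $\Prob(J\ge j)=t_j$. Since $q\alpha=p\beta$, we have $1-t_j=p(1-\beta\rho_j)$.

\emph{Expected cell lengths.} The chain for $\sigma[J]$ is
\[
(x^0,-\alpha),\ldots,(x^J,-\alpha),(x^J,\beta),\ldots,(x^n,\beta).
\]
For each possible step, we multiply the probability that it belongs to this chain by the increase of $\Pi$ along it. Put
\[
\lambda_j=\ell_jy_j(1+\alpha\rho_j)(1-\beta\rho_j),\qquad \tau_j=\alpha\beta(\alpha_jz_j+\beta_{j+1}z_{j+1}).
\]
By \eqref{eq:three}, \eqref{eq:H} and \eqref{eq:rho}, the products are
\begin{align*}
(x^{j-1},-\alpha)\to(x^j,-\alpha)&:\quad t_j\,\ell_jy_j(1-\beta\rho_j)=q\lambda_j,\\
(x^{j-1},\beta)\to(x^j,\beta)&:\quad (1-t_j)\,\ell_jy_j(1+\alpha\rho_j)=p\lambda_j,\\
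(x^j,-\alpha)\to(x^j,\beta)&:\quad (t_j-t_{j+1})(\alpha+\beta)G_j'=\tau_j .
\end{align*}
The old cell lengths are $\Delta_j=\ell_j\{y_j+(\alpha-\beta)y_j'-\alpha\beta y_j''\}$, so
\[
\lambda_j=\Delta_j-\alpha\beta\,\ell_jz_j .
\]

\emph{Masses.} The measure $\E\nu_{\sigma[J]}$ gives $(x^j,-\alpha)$ and $(x^j,\beta)$ the masses $qS_j$ and $pS_j$, where
\[
S_j=p_j\lambda_j+q_{j+1}\lambda_{j+1}+\tau_j .
\]
The first term is omitted for $j=0$ and the second for $j=n$. Since $p_j\ell_j=\alpha_j$ and $q_{j+1}\ell_{j+1}=\beta_{j+1}$, the terms in $z_j$ and $z_{j+1}$ cancel. This leaves $S_j=p_j\Delta_j+q_{j+1}\Delta_{j+1}=\nu_\sigma(\{x^j\})$, as required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Condition on $\mathcal F$ and the $|\xi_i|$, and delete the zero scores. This is harmless because the claimed lower bounds are non-increasing in $n$. For $d_n$, note that $3d_n$ is the sum of the cubes of the $\mathrm{Bin}(n-1,1/2)$ probabilities, and that averaging a sequence with its shift does not increase this sum.

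Theorem~\ref{thm:exact} gives
\begin{equation}\label{eq:trap}
\E\varphi(\Pi)=\E\sum_{j=1}^n\Delta_j\frac{\varphi(u_{j-1})+\varphi(u_j)}2 ,
\end{equation}
which is at least $\int_0^1\varphi$ for convex $\varphi$. By symmetry $R(s)=2\Prob(\Pi<s/2)$, so
\[
\int_0^aR(s)\,ds=4\,\E(a/2-\Pi)_+\ge a^2/2 .
\]
This proves part 1.

If $\varphi'$ is absolutely continuous, two integrations by parts turn \eqref{eq:trap} into
\begin{equation}\label{eq:peano}
\E\varphi(\Pi)-\int_0^1\varphi=\frac12\,\E\sum_{j=1}^n\int_{u_{j-1}}^{u_j}(v-u_{j-1})(u_j-v)\varphi''(v)\,dv .
\end{equation}
Take $\varphi(v)=-2v(1-v)$. Since rounding contributes $\Delta_j^3/12$ to $\E(\Pi-U)^2$ on cell $j$, we get
\begin{equation}\label{eq:cube}
D=\frac13\sum_{j=1}^n\E\Delta_j^3=4\,\E(\Pi-U)^2 .
\end{equation}
The vector $x^j$ has $j$ positive entries, and the number of positive scores is binomial. With $\Delta_0=\Delta_{n+1}=0$, Theorem~\ref{thm:exact} therefore gives $(\E\Delta_j+\E\Delta_{j+1})/2=2^{-n}\binom nj$ for $0\le j\le n$. By Pascal's rule,
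\begin{equation}\label{eq:meancell}
\E\Delta_j=2^{1-n}\binom{n-1}{j-1}.
\end{equation}
Jensen's inequality in \eqref{eq:cube} yields $D\ge d_n$. When the $|\xi_i|$ are equal, the grid does not depend on $\sigma$ and equality holds. This proves part 2. The asymptotic form in \eqref{eq:dn} is the case $\xi_i=\pm1$ of part 2 of Theorem~\ref{thm:skew}, which is proved independently below.

For part 3, let $u=a/2$, $\ell=\log(4/u)$ and $\tilde\Delta_j=\min(u_j,u)-\min(u_{j-1},u)$. Then $\sum_j\tilde\Delta_j=u$ and $0\le\tilde\Delta_j\le\Delta_j$. Taking $\varphi(v)=(u-v)_+^2$ in \eqref{eq:peano} gives
\[
2\int_0^u(u-v)\{\Prob(\Pi<v)-v\}\,dv=\E(u-\Pi)_+^2-\frac{u^3}3\ge\frac16\sum_j\E\tilde\Delta_j^3 .
\]
Let $T$ be the set of $j$ with $|j-1-(n-1)/2|\le\{(n-1)\ell/2\}^{1/2}$. By \eqref{eq:meancell} and Hoeffding's inequality, $\sum_{j\notin T}\E\Delta_j\le2e^{-\ell}=u/2$, so $\sum_{j\in T}\E\tilde\Delta_j\ge u/2$. By the Cauchy--Schwarz inequality,
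\[
|T|^2\le\big[1+\{2(n-1)\ell\}^{1/2}\big]^2\le n(1+2\ell).
\]
Jensen's inequality now gives $\sum_j\E\tilde\Delta_j^3\ge u^3/\{8n(1+2\ell)\}$. Substituting $s=2v$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:order}}

We use two facts about a log-concave density $f$ on the line with distribution function $F$ and variance $v$:
\begin{equation}\label{eq:lc}
\frac{\min(F,1-F)}{\sqrt{3v}}\le f\le\frac1{\sqrt v}.
\end{equation}
See \citet[Proposition 4.1]{Bobkov} for the first inequality and \citet[Lemma 5.5]{LV} for the second. After conditioning and rescaling, $\xi_i=\varepsilon_ic_i$ with independent fair signs $\varepsilon_i$, constants $c_i>0$ and $\sum_ic_i^2=1$. Then $L=\sum_ic_i^4$. Let $c=\max_ic_i$.

\emph{Step 1: $D\ge c^6/1536$.} Fix $i$ with $c_i=c$. Let $[a,b]$ be the random cell in which Algorithm~\ref{alg} raises coordinate $i$, with length $\Delta$ and midpoint $\mu$. Summing over the cells before it, the cell itself and the cells after it,
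\[
\E(\varepsilon_i\mid\sigma)=1-a-b,\qquad
\E(\varepsilon_i\Pi\mid\sigma)=-\frac{a^2}2+\frac{(b-a)^2}2+\frac{1-b^2}2=\frac12-ab .
\]
Since $\E\varepsilon_i=0$, it follows that
\begin{equation}\label{eq:infl}
2\,\E(\varepsilon_i\Pi)=\E(a+b-2ab)=\E\{2\mu(1-\mu)+\Delta^2/2\}.
\end{equation}
By \eqref{eq:cell}, $\mu=G(0)$ and $\Delta=2cG'(0)$, where $G'$ is log-concave with variance $1+c^2\le2$. Thus \eqref{eq:lc} gives $2\mu(1-\mu)\le\sqrt6\,\Delta/c$, and the right side of \eqref{eq:infl} is at most $3\,\E\Delta/c$.

For any fixed values of the other signs, changing $\varepsilon_i$ from $-1$ to $1$ likewise increases $\Pi$ by $2cG'(0)$. Averaging over those signs gives $2\,\E(\varepsilon_i\Pi)=2cf_0(0)$, where $f_0$ is the density of a sum of independent Laplace variables with scales $c_1,\ldots,c_n$. Here we use that both $\varepsilon_1W_1$ and $W_1-W_2$ are standard Laplace. The density $f_0$ is symmetric and log-concave with variance $2$, so $2cf_0(0)\ge c/\sqrt6$. Hence $\E\Delta\ge c^2/(3\sqrt6)\ge c^2/8$, and \eqref{eq:cube} gives the claim.

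\emph{Step 2: $D/L\to2/(3\sqrt3\pi)$ along any sequence with $c\to0$.} We use Lindeberg's replacement method. Let $V_k=\varepsilon_k(W_k,W_k')$, where the $W_k'$ are further independent standard exponentials. Let $N_k=(T_k+T_k',T_k+T_k'')$, where all the $T$'s are independent standard Normal variables. The vectors $V_k$ and $N_k$ have the same moments up to order three, and their coordinates have correlation $1/2$. With $\psi(x)=1\{x_1x_2<0\}$, we have $\E\psi(N_1)=\arccos(1/2)/\pi=1/3$ and $\E\psi(\sum_kc_kV_k)=2\,\E\{\Pi(1-\Pi)\}$. Therefore
\[
D=\sum_k\E\{\psi_k(c_kN_k)-\psi_k(c_kV_k)\},\qquad
\psi_k(x)=\E\psi\Big(x+\sum_{l<k}c_lN_l+\sum_{l>k}c_lV_l\Big).
\]
When $c^2\le1/20$, the indices $l\ne k$ can be divided into five groups, each with $\sum c_l^2\ge1/10$. Given the $\varepsilon_l$ and $T_l$, the sum over a group has two independent log-concave coordinates, each with variance at least $1/10$. By \eqref{eq:lc} and unimodality, each coordinate density has total variation at most $2\sqrt{10}$. Each first partial derivative of the law of the group sum is therefore a signed measure of norm at most $2\sqrt{10}$. Placing at most one derivative on each group shows that the weak derivatives of $\psi_k$ up to order five are bounded by an absolute constant. As $\psi_k$ is continuous, it is $C^4$ with uniformly Lipschitz fourth derivatives.

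Taylor's theorem now gives
\[
D=\sum_kc_k^4\,\mathcal A\psi_k(0)+O\Big(\sum_kc_k^5\Big),
\]
where $\mathcal A$ is a fixed differential operator of order four, determined by the fourth moments of $N_1$ and $V_1$. The remainder is $O(cL)$. For any choice of $k$ along the sequence, the central limit theorem gives $\psi_k(x)\to\psi_\infty(x):=\E\psi(x+N_1)$ for each $x$. By the derivative bounds and the Arzel\`a--Ascoli theorem, the fourth derivatives at zero converge as well. Since the choice of $k$ was arbitrary, this convergence is uniform in $k$. Thus $D/L\to\mathcal A\psi_\infty(0)$, a constant that does not depend on the sequence. Taking all $c_k=n^{-1/2}$ identifies it as $\lim nd_n=2/(3\sqrt3\pi)$.

\emph{Step 3.} By Step 2 there is an absolute $c_0>0$ such that $D/L$ lies between two positive constants when $c\le c_0$. When $c>c_0$, we have $c_0^4\le L\le1$ and $c_0^6/1536\le D\le1/3$. This proves the two-sided bound conditionally, and we take expectations.

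Finally, by symmetry, $R(a)\to a$ for all $a$ if and only if $\Pi$ converges in law to the uniform. Such convergence implies $D\to0$, and the converse follows from \eqref{eq:cube}. Since $c^4\le L\le c^2$, we have $\E L\to0$ if and only if $\max_i\xi_i^2/\sum_i\xi_i^2\to0$ in probability. \qed

\subsection{Proof of Theorem~\ref{thm:skew}}

The hypothesis of part 1 says that $\beta$ is stochastically larger than $\alpha$ in \eqref{eq:mix}. Choose $\Lambda$ so that $\beta\ge\alpha$, and hence $p_i\le1/2$ for all $i$. For the non-increasing convex function $\varphi(v)=(u-v)_+$, Theorem~\ref{thm:exact} gives, conditionally,
\[
\E\varphi(\Pi)=\E\sum_j\Delta_j\{q_{\sigma(j)}\varphi(u_{j-1})+p_{\sigma(j)}\varphi(u_j)\}
\ge\E\sum_j\Delta_j\frac{\varphi(u_{j-1})+\varphi(u_j)}2\ge\frac{u^2}2 .
\]
The left side equals $\int_0^u\Prob(\Pi<v)\,dv$, which proves part 1.

For part 2, scale the scores to have variance one, and put $V_i=\xi_i(W_i,W_i')$ and $Q=\{x:x_1x_2<0\}$. Then $1/3-D=\Prob(n^{-1/2}\sum_iV_i\in Q)$. We use the following result \citep[Theorem 19.5]{BR}. For centred i.i.d.\ vectors with four moments, non-singular covariance and a non-zero absolutely continuous component, the Edgeworth expansion through order $n^{-1}$ has error $o(n^{-1})$ in total variation. The $V_i$ meet these conditions whatever the type of the law of $\xi_i$, because of the exponential factors.

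Let $P_k(s,t)=\sum_{j=0}^ks^jt^{k-j}$. The characteristic function of $V_1$ is
\[
\E\{(1-\mathrm is\xi_1)^{-1}(1-\mathrm it\xi_1)^{-1}\}=1-P_2-\mathrm i\gamma P_3+\kappa P_4+o(s^4+t^4).
\]
The Edgeworth expansion therefore has Fourier transform
\[
e^{-P_2}\Big\{1-\frac{\mathrm i\gamma P_3}{\sqrt n}+\frac1n\Big(\kappa P_4-\frac{P_2^2}2-\frac{\gamma^2P_3^2}2\Big)\Big\}.
\]
For a polynomial $P$, let $I(P)$ be the mass given to $Q$ by the measure with Fourier transform $Pe^{-P_2}$. Then $I(1)=1/3$, and $I(P_3)=0$ because $Q=-Q$.

Put $r=st$. The Normal law with characteristic function $\exp(-\lambda P_2-xr)$ has correlation $(1+x/\lambda)/2$. It gives $Q$ the mass $g(x/\lambda)$, where $g(y)=\pi^{-1}\arccos\{(1+y)/2\}$. With $\omega=1/(\sqrt3\pi)$, the first three derivatives of $g$ at zero are $-\omega$, $-\omega/3$ and $-2\omega/3$. Differentiating at $(\lambda,x)=(1,0)$ gives $I(P_2^2)=I(P_2^3)=0$ and
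\[
I(P_2r)=\omega,\quad I(r^2)=-\frac\omega3,\quad I(P_2^2r)=2\omega,\quad I(P_2r^2)=-\frac{2\omega}3,\quad I(r^3)=\frac{2\omega}3 .
\]
Since $P_4=P_2^2-P_2r-r^2$ and $P_3^2=P_2^3-P_2^2r-P_2r^2+r^3$, we obtain $I(P_4)=I(P_3^2)=-2\omega/3$. Hence $nD\to\omega(2\kappa-\gamma^2)/3$. The final inequality follows from $\kappa-\gamma^2-1=\E(\xi_1^2-\gamma\xi_1-1)^2\ge0$. \qed

\subsection{Proofs of Propositions~\ref{prop:weights} and~\ref{prop:plm}}

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
Let $t>0$ be a continuity point of the law of $\zeta$. For $n>t$, take $b=t/n$ and $\xi_i=b-B_i$ with independent $B_i\sim\mathrm{Bern}(b)$. If some $B_i$ equals one, then
\[
\Pi^w(\xi,b,\ldots,b)\le v_n:=\Prob(w_{1,n+r_n}<t/n).
\]
The hypothesis with $u=v_n$ gives $1-(1-t/n)^n\le v_n$. Letting $n\to\infty$ yields $\Prob(\zeta>t)\le e^{-t}$. Both sides integrate to one over $(0,\infty)$, so they agree almost everywhere.
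\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plm}]
By Theorem~\ref{thm:order} it suffices to bound $\E L$. Put $r_i=k_0(X_i)-\hat k(X_i)$, so that $|\xi_i|=|\eta_i+r_i|/2$. By the inequalities of Chebyshev and Markov, the event $\{\sum_i\eta_i^2\ge n/2,\ \sum_ir_i^2\le n/8\}$ fails with probability at most $8/n+8\delta^2$. On this event, $\sum_i(\eta_i+r_i)^2\ge n/8$ and $\sum_ir_i^4\le(n/8)\sum_ir_i^2$. Therefore
\[
\E L\le\frac8n+8\delta^2+\frac{512}{n^2}\Big(3n+\frac{n^2\delta^2}8\Big),
\]
which gives the upper bound.

For the lower bound, take $\hat k=k_0-\sqrt n\,1_S$, where $P_X(S)=\delta^2/n$. Exactly one $X_i$ lies in $S$ with probability $\delta^2(1-\delta^2/n)^{n-1}\ge\delta^2/e$. Given this index, the event $\{\eta_i\ge0,\ \sum_{l\ne i}\eta_l^2\le2n\}$ has probability at least $1/4$, and on it $L\ge1/9$. Thus $\E L\ge\delta^2/(36e)$. Since also $L\ge1/n$, the lower bound follows.
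\end{proof}

\end{document}
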